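\documentclass[11pt]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm,empheq,xcolor}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\upshape(\roman*)}}
\usepackage[margin=0.92in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\definecolor{myblue}{rgb}{0.9,0.9,0.98}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\newcommand{\J}[1]{\mathrm{J}_{#1}}
\newcommand{\R}[1]{\mathrm{R}_{#1}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
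\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\textsf{The range of the Douglas--Rachford operator\\
via the contraction principle}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be the Douglas--Rachford operator of two maximally monotone operators
$A$ and $B$ on a real Hilbert space. Moursi showed that, under $3^*$
monotonicity assumptions, the range of $\Id-T$ is dense in
$(\dom A-\dom B)\cap(\ran A+\ran B)$. B\`ui later derived this from a lemma of
Brezis and Haraux. We give a more elementary proof of all parts of the theorem.
Once $T$ is defined, it uses only the expansion of a squared norm and Banach's
contraction principle. A translation then shows that, for two $3^*$ monotone
operators, the closure of the above intersection is the intersection of the
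closures.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05, 47H09; Secondary 47H10, 90C25.

\noindent{\bfseries Keywords:}
$3^*$ monotone operator, contraction principle, displacement map,
Douglas--Rachford operator, reflected resolvent.
}

\section{Introduction}

In all that follows,
\begin{empheq}[box=\mybluebox]{equation}
\text{$A$ and $B$ are maximally monotone operators on a real Hilbert space $X$.}
\end{empheq}
For $C\colon X\rightrightarrows X$ we write $\J{C}=(\Id+C)^{-1}$ for its
\emph{resolvent} and $\R{C}=2\J{C}-\Id$ for its \emph{reflected resolvent}.
The next fact makes these maps single-valued and everywhere defined
(see \cite{Minty} or \cite[Theorem~21.1]{BC}).

\begin{fact}[Minty]\label{f:minty}
Let $C$ be maximally monotone on $X$. Every $x\in X$ has a unique decomposition
$x=z+z^*$ with $(z,z^*)\in\gra C$. In terms of it, $\J{C}x=z$ and
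$\R{C}x=z-z^*$.
\end{fact}

Our subject is the \emph{Douglas--Rachford operator}
\begin{empheq}[box=\mybluebox]{equation}\label{e:T}
T=T_{(A,B)}=\Id-\J{A}+\J{B}\R{A}=\tfrac12(\Id+\R{B}\R{A})
\end{empheq}
and its relation to the sets
\begin{equation}
D=\dom A-\dom B\quad\text{and}\quad R=\ran A+\ran B.
\end{equation}
Given $x\in X$, decompose $x=a+a^*$ with $(a,a^*)\in\gra A$, and then
$\R{A}x=a-a^*=b+b^*$ with $(b,b^*)\in\gra B$. This gives $x-Tx=a-b=a^*+b^*$,
and so (see also \cite{Eck})
\begin{equation}\label{e:easy}
\ran(\Id-T)\subseteq D\cap R.
\end{equation}
The question is when
\begin{empheq}[box=\mybluebox]{equation}\label{e:goal}
\cran(\Id-T)=\overline{D\cap R}.
\end{empheq}
This formula locates the minimal displacement vector of $T$, which governs the
Douglas--Rachford algorithm when $A+B$ has no zero (see \cite{BM}).

Under $3^*$ monotonicity assumptions, \eqref{e:goal} is due to Bauschke, Hare
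and Moursi \cite{BHM} in finite dimensions and to Moursi
\cite[Theorem~2.5]{Moursi} in general. Moursi first establishes an inner product
identity that couples $\Id-T$ with both $A$ and $B$. She then uses the maximal
monotonicity of $\Id-T$ to solve a regularized equation by Minty's theorem, and
bounds the growth of the solutions. The last case of her theorem is obtained by
duality. The shortest proof known to us is that of B\`ui
\cite[Theorem~14 and Remark~15]{Bui}, who also describes relative interiors.
It treats all cases together and keeps both the identity and the maximal
monotonicity of $\Id-T$. For the approximation step it invokes a lemma of Brezis
and Haraux \cite[Lemme~1]{BH}.

\emph{Contribution.}
We prove all of \cite[Theorem~2.5]{Moursi} by working with the two factors of
$\R{B}\R{A}$ separately. The starting point is that
\begin{equation}\label{e:link}
a-b=a^*+b^*\quad\Leftrightarrow\quad a-a^*=b+b^*.
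\end{equation}
Up to an additive constant in squared distances, $3^*$ monotonicity lets us
treat $\R{A}$ as a nonexpansive map sending $a+a^*$ to $a-a^*$, and $\R{B}$ as
one sending $b+b^*$ to $b-b^*$. By \eqref{e:link}, the second estimate begins
where the first ends, and the fixed point of a contraction then gives the
required approximation with an explicit error. The proof needs no coupling
identity, no monotonicity property of $\Id-T$, no result of Brezis--Haraux type
and no duality. As a consequence we also obtain
$\overline{D\cap R}=\overline D\cap\overline R$ for $3^*$ monotone $A$ and $B$,
which settles the question in \cite[Remark~4.1(ii)]{Moursi} for this class.

\emph{Organization and notation.}
Section~\ref{s:main} contains the whole proof of the main theorem,
Theorem~\ref{t:main}. Sections~\ref{s:fg} and~\ref{s:DR} give consequences for
subdifferentials and for the closures of $D$ and $R$. Unexplained notation is
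that of \cite{BC}.

\section{The ranges of $\Id-T$ and $T$}\label{s:main}

Let $C$ be maximally monotone on $X$. For $(c,c^*)\in X\times X$, set
\begin{equation}
H_C(c,c^*)=-\inf_{(z,z^*)\in\gra C}\scal{z-c}{z^*-c^*}
\in\left]-\infty,+\infty\right].
\end{equation}
This function goes back to \cite{BH}; it is the Fitzpatrick function \cite{Fitz}
minus the inner product. Monotonicity gives $H_C=0$ on $\gra C$. By definition,
$C$ is \emph{$3^*$ monotone} when $H_C$ is finite on $\dom C\times\ran C$.

Our one lemma concerns a single operator.

\begin{lemma}\label{l:key}
Let $C$ be maximally monotone on $X$ and let $(c,c^*,x)\in X^3$. Then
\begin{equation}\label{e:key}
\norm{\R{C}x-(c-c^*)}^2\le\norm{x-(c+c^*)}^2+4H_C(c,c^*).
\end{equation}
\end{lemma}

\begin{proof}
Write $x=z+z^*$ as in Fact~\ref{f:minty}, and put $u=z-c$ and $u^*=z^*-c^*$.
The two norms in \eqref{e:key} are $\norm{u-u^*}$ and $\norm{u+u^*}$, and
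$\norm{u-u^*}^2-\norm{u+u^*}^2=-4\scal{u}{u^*}\le4H_C(c,c^*)$.
\end{proof}

For $(c,c^*)\in\gra C$, inequality \eqref{e:key} is the familiar statement that
$\R{C}$ is nonexpansive.

\begin{proposition}\label{p:main}
Suppose that $w=a-b=a^*+b^*$ and that $M=H_A(a,a^*)+H_B(b,b^*)$ is finite.
Then $w\in\cran(\Id-T)$.
\end{proposition}

\begin{proof}
Let $0<\lambda<1$. Since $\R{B}\R{A}$ is nonexpansive, the map
$y\mapsto\R{B}\R{A}(a+a^*+\lambda y)-(b-b^*)$ is a contraction on $X$.
Let $y$ be its fixed point and set $x=a+a^*+\lambda y$, so that
$\R{B}\R{A}x=b-b^*+y$. By \eqref{e:T},
\begin{equation}\label{e:res}
x-Tx=\tfrac12(x-\R{B}\R{A}x)=w-\tfrac12(1-\lambda)y.
\end{equation}
Apply Lemma~\ref{l:key} to $B$ at $\R{A}x$, and then to $A$ at $x$.
Because $b+b^*=a-a^*$, we get
\begin{equation}\label{e:chain}
\norm{y}^2\le\norm{\R{A}x-(a-a^*)}^2+4H_B(b,b^*)\le\lambda^2\norm{y}^2+4M.
\end{equation}
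Thus $\norm{y}^2\le4M/(1-\lambda^2)$, and \eqref{e:res} yields
\begin{equation}\label{e:rate}
\norm{x-Tx-w}^2\le\frac{1-\lambda}{1+\lambda}\,M.
\end{equation}
Now let $\lambda\uparrow1$.
\end{proof}

\begin{theorem}[the range of $\Id-T$; {\cite[Theorem~2.5]{Moursi}}]\label{t:main}
\leavevmode
\begin{enumerate}
\item If $A$ and $B$ are $3^*$ monotone, then
$\cran(\Id-T)=\overline{D\cap R}$.
\item If some $C\in\{A,B\}$ is $3^*$ monotone with $\dom C=X$, then
$\cran(\Id-T)=\overline{R}$.
\item If some $C\in\{A,B\}$ is $3^*$ monotone with $\ran C=X$, then
$\cran(\Id-T)=\overline{D}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $D=X$ in (ii) and $R=X$ in (iii), so each item asserts \eqref{e:goal}.
By \eqref{e:easy}, it is enough to show that Proposition~\ref{p:main} applies to
every $w\in D\cap R$. Write $w=a-b=a^*+b^*$ with
$(a,a^*)\in\dom A\times\ran A$ and $(b,b^*)\in\dom B\times\ran B$.

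(i): Here $M$ is finite by the definition of $3^*$ monotonicity.

(ii)\&(iii): Choose two of the four vectors anew, as follows:
\[
\begin{array}{c|c|c}
 & C=A & C=B\\ \hline
\text{(ii)} & b\in B^{-1}b^*,\quad a=b+w & a\in A^{-1}a^*,\quad b=a-w\\
\text{(iii)} & b^*\in Bb,\quad a^*=w-b^* & a^*\in Aa,\quad b^*=w-a^*
\end{array}
\]
We still have $w=a-b=a^*+b^*$. The pair belonging to $C$ stays in
$\dom C\times\ran C$, since the factor in which it changed is all of $X$.
The other pair now lies in the graph of its operator. Hence $M$ is finite.
\end{proof}

\begin{remark}[sources of the argument]
The statement of Proposition~\ref{p:main} is contained in
\cite[Theorem~14]{Bui}, and the choices in the table follow
\cite[Proposition~2.4]{Moursi} and \cite[Remark~15]{Bui}. Our contribution is
the proof of the proposition, whose two ingredients are classical.
Lemma~\ref{l:key} is Minty's computation \cite{Minty} relating monotone and
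nonexpansive maps, with the reference pair allowed to leave the graph.
Approximating a nonexpansive map by contractions is a standard device (see
Browder \cite{Browder}); it plays the role of the regularization in
\cite{BH,Moursi}. The identity behind \cite[Lemma~2.1]{Moursi} can be recovered
by adding two instances of Minty's computation and rewriting the sum in terms
of $\Id-T$. The saving comes from staying with norms: \eqref{e:chain} then
needs no algebra, has no cross terms, and is already the required bound on $y$.
\end{remark}

The companion formulae for $T$ follow by inverting $B$, as in \cite{Moursi}.

\begin{corollary}[the range of $T$; {\cite[Theorem~2.6]{Moursi}}]
\leavevmode
\begin{enumerate}
\item If $A$ and $B$ are $3^*$ monotone, then
$\cran T=\overline{(\dom A-\ran B)\cap(\ran A+\dom B)}$.
\item If some $C\in\{A,B^{-1}\}$ is $3^*$ monotone with $\dom C=X$, then
$\cran T=\overline{\ran A+\dom B}$.
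\item If some $C\in\{A,B^{-1}\}$ is $3^*$ monotone with $\ran C=X$, then
$\cran T=\overline{\dom A-\ran B}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Fact~\ref{f:minty} gives $\R{B^{-1}}=-\R{B}$, so $T=\Id-T_{(A,B^{-1})}$.
Since $H_{B^{-1}}(b^*,b)=H_B(b,b^*)$, the operator $B^{-1}$ is $3^*$ monotone
whenever $B$ is. Apply Theorem~\ref{t:main} to $(A,B^{-1})$.
\end{proof}

The next example shows that the estimate \eqref{e:rate} cannot be improved.

\begin{example}
Let $X=\mathbb R$, let $\gra A=\{(t,-1/t)\mid t>0\}$, let $B=0$, and take
$w=a=a^*=b=b^*=0$. Then $M=1$, equality holds in \eqref{e:rate} for every
$\lambda$, and $w\notin\ran(\Id-T)$.
\end{example}

\begin{proof}
We have $H_A(0,0)=1$ and $H_B(0,0)=0$. Moreover, $\R{B}=\Id$, and
$\R{A}(t-1/t)=t+1/t$ means that $\R{A}x=\sqrt{x^2+4}$. Hence the fixed point
satisfies $y^2=\lambda^2y^2+4$, which gives equality in \eqref{e:rate}.
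Finally, $x-Tx=\tfrac12(x-\sqrt{x^2+4})<0$ for all $x$.
\end{proof}

\section{The subdifferential case}\label{s:fg}

From here on,
\begin{empheq}[box=\mybluebox]{equation}
\text{$f,g\colon X\to\left]-\infty,+\infty\right]$ are convex,
lower semicontinuous and proper.}
\end{empheq}
Their subdifferentials are maximally monotone, with
$\dom\partial f\subseteq\dom f$ and $\ran\partial f\subseteq\dom f^*$, and
likewise for $g$. The following bound is classical (see \cite[page~167]{BH}).

\begin{lemma}\label{l:fg}
The function $H_{\partial f}$ is finite on $\dom f\times\dom f^*$.
In particular, $\partial f$ is $3^*$ monotone.
\end{lemma}

\begin{proof}
For $z^*\in\partial f(z)$, the subgradient inequality and the definition of
$f^*$ give
\[
\scal{c-z}{z^*-c^*}\le f(c)-f(z)+\scal{z}{c^*}-\scal{c}{c^*}
\le f(c)+f^*(c^*)-\scal{c}{c^*}.\qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Theorem~3.3]{Moursi}}]
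For $T=T_{(\partial f,\partial g)}$ we have
\begin{enumerate}
\item $\cran(\Id-T)=\overline{(\dom f-\dom g)\cap(\dom f^*+\dom g^*)}$,
\item $\cran T=\overline{(\dom f-\dom g^*)\cap(\dom f^*+\dom g)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): The inclusion ``$\subseteq$'' comes from \eqref{e:easy}, and
``$\supseteq$'' from Lemma~\ref{l:fg} and Proposition~\ref{p:main}.
(ii): Since $(\partial g)^{-1}=\partial g^*$, we have
$T=\Id-T_{(\partial f,\partial g^*)}$. Use (i) and $g^{**}=g$.
\end{proof}

\section{The closures of $D$ and $R$ and their minimal norm vectors}\label{s:DR}

A translation removes the requirement $a-b=a^*+b^*$ from
Proposition~\ref{p:main}.

\begin{proposition}\label{p:gap}
Suppose that $H_A(a,a^*)$ and $H_B(b,b^*)$ are finite, and set $d=a-b$ and
$r=a^*+b^*$. Then
\begin{equation}\label{e:gap}
\dist\big(\tfrac12(d+r),\ran(\Id-T)\big)\le\tfrac12\norm{d-r}.
\end{equation}
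\end{proposition}

\begin{proof}
Put $e=\tfrac12(d-r)$, define a maximally monotone operator $A'$ by
$\gra A'=\gra A+(-e,e)$, and set $T'=T_{(A',B)}$. Then
$H_{A'}(a-e,a^*+e)=H_A(a,a^*)$ and
\[
\tfrac12(d+r)=(a-e)-b=(a^*+e)+b^*.
\]
So $\tfrac12(d+r)\in\cran(\Id-T')$ by Proposition~\ref{p:main}.
Fact~\ref{f:minty} shows that $\R{A'}x=\R{A}x-2e$ for every $x$. As $\R{B}$ is
nonexpansive, $\norm{T'x-Tx}\le\norm{e}$ for every $x$, and \eqref{e:gap}
follows.
\end{proof}

\begin{theorem}\label{t:DR}
If $A$ and $B$ are $3^*$ monotone, for instance if
$(A,B)=(\partial f,\partial g)$, then
\begin{equation}\label{e:DR}
\cran(\Id-T)=\overline{D\cap R}=\overline D\cap\overline R.
\end{equation}
\end{theorem}

\begin{proof}
By $3^*$ monotonicity, \eqref{e:gap} holds for all $(d,r)\in D\times R$.
Given $w\in\overline D\cap\overline R$, let $(d,r)\to(w,w)$ to obtain
$w\in\cran(\Id-T)$. Conversely, \eqref{e:easy} gives
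$\cran(\Id-T)\subseteq\overline{D\cap R}\subseteq\overline D\cap\overline R$.
\end{proof}

\begin{remark}
In \cite[Proposition~4.5]{Moursi}, \eqref{e:DR} is obtained when, in addition,
$D$ and $R$ have nonempty interiors. We have not seen Theorem~\ref{t:DR} stated
elsewhere, although it can also be deduced by combining the final estimate in
that proof with the range formula of Jiang, Moursi and Vavasis
\cite[Theorem~2.3]{JMV} (see also \cite[Example~12]{Bui}). Our argument does not
decide whether $\overline{D\cap R}=\overline D\cap\overline R$ for arbitrary
maximally monotone $A$ and $B$.
\end{remark}

The nonempty closed sets $\cran(\Id-T)$, $\overline D$ and $\overline R$ are
convex (see \cite[Example~20.29 and Corollary~21.14]{BC}). Denote their elements
of least norm by $v$, $v_D$ and $v_R$, respectively.

\begin{corollary}
If $A$ and $B$ are $3^*$ monotone, then $v=v_D+v_R$ and $\scal{v_D}{v_R}=0$.
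\end{corollary}

\begin{proof}
Bauschke and Moursi \cite[Proposition~3.3(v)\&(vii)]{BM} prove both identities
for every pair of maximally monotone operators that satisfies \eqref{e:DR},
which is their standing assumption. Theorem~\ref{t:DR} verifies it.
\end{proof}

\end{document}
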